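# A Short Proof of Robust Convergence for the Embedded Subgraphs Algorithm, With a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract—**Delouille, Neelamani, and Baraniuk state that their robust embedded subgraphs algorithm (ESA), built on a block Jacobi splitting $V=J-K$, converges under temporary faults whenever $\rho(|J^{-1}K|)<1$. Their proof models the algorithm as an asynchronous iteration in which each update uses a single copy of each variable, and then cites the convergence theorem for such iterations. We give a short, self-contained proof for that model, with the same spectral hypothesis and with possibly unbounded delays. It divides the error by its running maximum and takes one upper limit. We also show that the model differs from the two-message protocol that those authors describe. For the protocol, their statement is false: a four-sensor network with $\rho(|J^{-1}K|)=1/2$ diverges under delays of one iteration. The same short argument proves that the protocol converges under temporary faults if $\rho(|J^{-1}||K|)<1$. Their two explicit sufficient conditions, nonnegative partial correlations and small noise variance, remain valid.

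**Index Terms—**Asynchronous iterations, block Jacobi, distributed estimation, sensor networks, small-gain condition.

## I. INTRODUCTION

A wireless network that solves an estimation problem by exchanging messages must keep working when packets are lost and sensors sleep. A natural remedy is to reuse the last value received, and one must then show that old values do not prevent convergence.

Suppose that $N$ sensors observe $y=x+\epsilon$. Here $x$ and $\epsilon$ are independent zero-mean Gaussian vectors with positive definite covariances $\Sigma$ and $R$, and $R$ is diagonal. The linear minimum mean-square-error (LMMSE) estimate $\hat x$ solves

$$V\hat x=\bar y,\qquad V:=\Sigma^{-1}+R^{-1},\qquad \bar y:=R^{-1}y. \tag{1}$$

The *Robust ESA* of [1] solves (1) by a block Jacobi splitting $V=J-K$, with stored values standing in for lost messages. The main theorem of that paper [1, Th. 3] asserts convergence to $\hat x$ if the delays are bounded, every node keeps updating, and $\rho(|J^{-1}K|)<1$. Its proof identifies the algorithm with a standard asynchronous iteration and cites the theorem that goes back to Chazan and Miranker [2], [3, Th. 4.1]. The cited theorem contains all of the convergence analysis.

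We prove convergence of that iteration from first principles. After division by its running maximum, the error is automatically bounded, and its entrywise upper limit $u$ satisfies $u\le |J^{-1}K|u$. This forces $u=0$. The running maximum therefore stops growing, and the error itself tends to zero. The only matrix fact needed is that $\rho(A)<1$ implies $A^r\to0$, which is also what the fault-free case needs.

The identification made in [1], however, does not hold in general. In the protocol of [1, Sec. VI-A], one variable can reach a node along two routes with different delays. We give an example in which this causes divergence under the hypotheses of [1, Th. 3]. Thus we prove that theorem in full for the iteration analyzed in [1], disprove it for the literal protocol, and prove a corrected version for the latter.

Section II defines the two iterations, and Section III reviews earlier proofs. Section IV states the results, and Section V discusses them. The short proof is Appendix I. Appendices II and III treat the protocol and the explicit conditions.

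## II. EMBEDDED SUBGRAPHS WITH FAULTS

Absolute values, inequalities, maxima, and upper limits of vectors and matrices are entrywise. The spectral radius is denoted by $\rho$.

### A. Matrix Splitting

Distinct nodes $i$ and $j$ are *neighbors* if $V_{ij}\ne0$. Partition the nodes into subgraphs. Let $J_{ij}=V_{ij}$ when $i$ and $j$ lie in the same subgraph, let $J_{ij}=0$ otherwise, and put $K:=J-V$. The diagonal blocks of $V$ are positive definite, so $J$ is invertible, and

$$J\hat x=\bar y+K\hat x. \tag{2}$$

### B. Two Forms of Robust ESA

Let $I^m$ be the set of nodes that are awake at iteration $m\ge1$. A node outside $I^m$ keeps its previous values. All initial values are arbitrary.

**Single-copy iteration:** Each $i\in I^m$ computes

$$\hat x_i^m=(J^{-1}\bar y)_i+\sum_k (J^{-1}K)_{ik}\,\hat x_k^{\ell_{k\to i}(m)}, \tag{3}$$

where $\ell_{k\to i}(m)$ is the time stamp of the copy of node $k$'s estimate that node $i$ uses. This is the iteration [1, eqs. (22), (23)] on which the proof in [1] is based.

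**Two-message protocol:** Each $i\in I^m$ performs an update step and then a solve step:

$$\hat y_i^m=\bar y_i+\sum_k K_{ik}\,\hat x_k^{\ell_{k\to i}(m)},\qquad
\hat x_i^m=\sum_j (J^{-1})_{ij}\,\hat y_j^{\ell'_{j\to i}(m)}. \tag{4}$$

Here $\ell$ and $\ell'$ are the time stamps of the last estimate and the last auxiliary value received, and $\ell'_{i\to i}(m)=m$. This is the procedure described in [1, Sec. VI-A].

### C. Temporary Faults

We call the faults *temporary* if

1. every node is awake infinitely often; and
2. every time stamp attached to a nonzero coefficient in (3) or (4) lies in $\{0,\dots,m\}$ and tends to infinity with $m$.

These conditions follow from the assumptions of [1, Th. 3], and also from the weaker conditions (A)–(C) of [1, Def. 6]. Delays may be unbounded. Since a stamp may equal $m$, the variant in which singleton nodes use fresh values [1, Sec. IV-A] is included.

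## III. EARLIER CONVERGENCE PROOFS

In this section, $A$ is a nonnegative matrix with $\rho(A)<1$ that bounds the propagation of errors.

### A. Weighted Norms

The classical method [2]–[5] has three stages. One first constructs a positive vector $w$ and a number $\alpha<1$ with $Aw\le\alpha w$, for instance by applying the Perron–Frobenius theorem to a perturbation of $A$ [6, Lemma 2]. An induction over the iterations then confines the error to a box determined by $w$. A second induction shows that the error eventually enters each of a sequence of shrinking boxes. The last two stages can be packaged as a lemma on scalar sequences [7, Lemma 3.2], to be applied once the weighted norm is available.

### B. Walk-Sums

Chandrasekaran, Johnson, and Willsky [8] analyze subgraph iterations, including a scheme that uses local memory to survive communication failures, by tracking the walks that each iterate has summed. Their setting is that of walk-summable models [9].

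### C. Small-Gain and Rescaling Arguments

The argument closest to ours is the network small-gain proof of Dashkovskiy, Rüffer, and Wirth [10, Th. 4, Cor. 7]; see [11] for a small-gain theorem with communication delays. In the linear case, the proof in [10] establishes $(I-A)^{-1}\ge0$, uses this to bound the trajectory, and uses it again after passing to upper limits. We take from that work the upper-limit step and the form of condition (5) below. Rescaling iterates to prove boundedness is also an established idea in stochastic approximation [12], [13].

Our simplification is to combine the two ideas, so that one upper limit gives both boundedness and convergence. The proof needs no weight vector, contraction factor, inverse of $I-A$, preliminary bound on the trajectory, or induction over time. We do not know of an earlier proof of the asynchronous convergence theorem in this form.

## IV. ROBUST CONVERGENCE

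### A. Single-Copy Iteration

The first result is [1, Th. 3] for the iteration analyzed there. Appendix I contains the proof.

**Theorem 1:** If the faults are temporary and $\rho(|J^{-1}K|)<1$, then the iteration (3) converges to $\hat x$ from every initial guess.

### B. Two-Message Protocol

An entry $\sum_j(J^{-1})_{ij}K_{jk}$ of $J^{-1}K$ may be small because its terms cancel. In (4), these terms can multiply copies of $\hat x_k$ of different ages, and the cancellation is then lost. The next two results are proved in Appendix II.

**Proposition 2:** There is a four-node model with $\rho(|J^{-1}K|)=1/2$, and a pattern of link failures with delays at most one and no sleeping nodes, for which the protocol (4) started at $\hat x^0=0$ is unbounded for almost every $y$.

**Theorem 3:** If the faults are temporary and $\rho(|J^{-1}||K|)<1$, then the protocol (4) converges to $\hat x$ from all initial values.

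The hypotheses of Theorems 1 and 3 coincide when there is no cancellation. For example, suppose that no node has two neighbors in a single subgraph other than its own. Then each sum above has at most one nonzero term, so $|J^{-1}||K|=|J^{-1}K|$. This case includes Robust Jacobi, where all subgraphs are singletons.

### C. Conditions on the Statistical Model

The conditions of [1, Th. 4] were derived from [1, Th. 3], so Proposition 2 calls them into question. Appendix III shows that they remain valid. Write $Q:=\Sigma^{-1}$ and $q:=\max_iQ_{ii}$, and let $\Delta$ be the largest number of neighbors of a node.

**Theorem 4:** Under temporary faults, both (3) and (4) converge to $\hat x$ if either

1. the partial correlations of $x$ are nonnegative, that is, $Q_{ij}\le0$ for $i\ne j$; or
2. the noise variances satisfy $q\Delta R_{ii}\le1$ for every $i$.

## V. DISCUSSION AND CONCLUSION

All three convergence theorems follow from one elementary statement, Lemma 5 below. It uses only an inequality between the current error and recent errors. Hence it applies equally well when an update mixes several copies of one variable.

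The correction matters for implementations. The test $\rho(|J^{-1}K|)<1$ suffices if nodes forward the individual outside estimates and each node uses one copy of each, as in (3). If they forward the sums $\hat y_j$, as in (4), that test can fail, while $\rho(|J^{-1}||K|)<1$ suffices. We do not claim that the latter condition is necessary.

## APPENDIX I
## ROBUST CONVERGENCE

### A. A Delayed Inequality

Consider the following condition on an $N\times N$ matrix $A\ge0$:

$$u\in\mathbb R^N,\quad 0\le u\le Au\quad\Longrightarrow\quad u=0. \tag{5}$$

It holds whenever $\rho(A)<1$, because then $0\le u\le A^ru\to0$.

**Lemma 5:** Let $A\ge0$ satisfy (5), and let $e^0,e^1,\ldots\in\mathbb R^N$ satisfy

$$|e^m|\le A\max_{\tau(m)\le t\le m}|e^t| \tag{6}$$

for all large $m$, where $\tau(m)\le m$ and $\tau(m)\to\infty$. Then $e^m\to0$.

*Proof:* Put

$$M_m:=\max\{1,\|e^0\|_\infty,\dots,\|e^m\|_\infty\},\qquad f^m:=|e^m|/M_m\in[0,1]^N.$$

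Since $M_t\le M_m$ for $t\le m$, the sequence $f^m$ also satisfies (6). Since $\tau(m)\to\infty$, its upper limit $u$ satisfies $u\le Au$. By (5), $f^m\to0$.

Whenever $M_m>M_{m-1}$, we have $\|f^m\|_\infty=1$, so this happens only finitely often. Hence $M_m$ is eventually constant, and $|e^m|=M_mf^m\to0$. ∎

### B. Proof of Theorem 1

*Proof:* Let $e^m:=\hat x^m-\hat x$, and let $a_i(m)$ be the last iteration up to $m$ at which node $i$ was awake. It is defined for large $m$ and tends to infinity. By (2) and (3),

$$e_i^m=\sum_k(J^{-1}K)_{ik}\,e_k^{\ell_{k\to i}(a_i(m))}.$$

The finitely many time stamps on the right are at most $m$ and tend to infinity. Thus (6) holds with $A=|J^{-1}K|$ and with $\tau(m)$ the minimum of $m$ and these stamps. Lemma 5 gives $e^m\to0$. ∎

## APPENDIX II
## THE TWO-MESSAGE PROTOCOL

In this appendix, $e^m:=\hat x^m-\hat x$ and $g^m:=\hat y^m-J\hat x$. By (2), the steps (4) become

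$$g_i^m=\sum_kK_{ik}\,e_k^{\ell_{k\to i}(m)},\qquad
e_i^m=\sum_j(J^{-1})_{ij}\,g_j^{\ell'_{j\to i}(m)},\qquad i\in I^m. \tag{7}$$

### A. Proof of Proposition 2

*Proof:* Take the subgraphs $\{1,2\}$ and $\{3,4\}$, and let

$$V=\begin{bmatrix}40&36&-19&-19\\36&40&-19&-19\\-19&-19&40&36\\-19&-19&36&40\end{bmatrix}.$$

The eigenvalues of $V$ are $4,4,38,114$. Hence $R=I$ and $\Sigma^{-1}=V-I$ define a valid model. There are no singletons, so their special treatment in [1] plays no role. Both diagonal blocks of $J^{-1}$ equal

$$\frac1{76}\begin{bmatrix}10&-9\\-9&10\end{bmatrix}.$$

Each row of $J^{-1}K$ therefore has two entries equal to $1/4$ and two equal to zero, so $\rho(|J^{-1}K|)=1/2$.

Let the links $\{1,2\}$ and $\{3,4\}$ fail at every even iteration, and let there be no other faults. Write $i'$ for the other node in the subgraph of $i$. Then (7) reads

$$g^m=Ke^{m-1},\qquad e_i^m=\frac{10g_i^m-9g_{i'}^{n}}{76},$$

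where $n=m$ for odd $m$ and $n=m-1$ for even $m$. Every column of $K$ sums to $38$, so $z_m:=\sum_ie_i^m$ obeys $z_m=5z_{m-1}-\frac92z_{n-1}$. Consequently,

$$z_{2r+1}=\tfrac12z_{2r},\qquad z_{2r+2}=5z_{2r+1}-\tfrac92z_{2r}=-2z_{2r}.$$

Thus $z_{2r}=(-2)^rz_0$. Every column of $V$ also sums to $38$, so $\hat x^0=0$ gives $z_0=-\frac1{38}\sum_iy_i$. This is nonzero for almost every $y$. ∎

### B. Proof of Theorem 3

*Proof:* Define $a_i(m)$ as in Appendix I-B. For large $m$, substituting the first equation of (7) into the second gives

$$e_i^m=\sum_{j,k}(J^{-1})_{ij}K_{jk}\,e_k^{t_{ijk}(m)},\qquad
t_{ijk}:=\ell_{k\to j}\circ a_j\circ\ell'_{j\to i}\circ a_i,$$

where terms with zero coefficient are omitted. Each of the four composed maps is at most its argument and tends to infinity, so the same is true of $t_{ijk}$. Hence (6) holds with $A=|J^{-1}||K|$, and Lemma 5 applies. ∎

## APPENDIX III
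## PROOF OF THEOREM 4

*Proof:* Put $A:=|J^{-1}||K|$. Since $|J^{-1}K|\le A$, Appendices I-B and II-B show that the errors of both iterations satisfy (6) with this $A$. It remains to verify (5).

For a matrix $X$ with positive diagonal, let $\langle X\rangle$ be the usual comparison matrix [14], obtained by replacing each off-diagonal entry $X_{ij}$ with $-|X_{ij}|$. We first check that $\langle V\rangle$ is positive definite, which is the walk-summability condition of [8], [9]. Under condition 1, $\langle V\rangle=V$. Under condition 2, the bound $|Q_{ik}|\le\sqrt{Q_{ii}Q_{kk}}\le q$ gives

$$V_{ii}>1/R_{ii}\ge q\Delta\ge\sum_{k\ne i}|V_{ik}|.$$

So $\langle V\rangle$ is symmetric and strictly diagonally dominant with positive diagonal, and hence positive definite.

Next, the triangle inequality applied to $JJ^{-1}=I$ gives

$$J_{ii}\,|(J^{-1})_{ij}|\le\delta_{ij}+\sum_{k\ne i}|J_{ik}|\,|(J^{-1})_{kj}|,$$

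that is, $\langle J\rangle|J^{-1}|\le I$. Now suppose that $0\le u\le v:=Au$. Then

$$\langle J\rangle v=\langle J\rangle|J^{-1}|\,|K|u\le|K|u\le|K|v.$$

Since $\langle V\rangle=\langle J\rangle-|K|$ and $v\ge0$, we obtain $v^T\langle V\rangle v\le0$. Hence $v=0$, and so $u=0$. This proves (5), and Lemma 5 gives convergence. ∎
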